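# Estimating the Top-k Frequencies of a Data Stream: Without the Names, O(k) Counters Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

The accuracy of a data stream sketch depends on the skew of the data, and the skew is described by the sorted list of the largest frequencies. The usual way to estimate this list is to find the frequent elements first. For a constant-factor $\ell_2$ guarantee, finding $k$ of them in a domain of size $n$ takes $\Theta(k\log(n/k))$ linear counters. Hashing the domain beforehand lowers this only to $\Theta(k\log k)$.

We show that the logarithm is the price of the elements' names and not of their frequencies. We give a randomized linear sketch with $O(k\epsilon^{-2}\log(2/\epsilon))$ counters. For any fixed input, with probability 0.99, it returns the $k$ largest absolute frequencies with $\ell_2$ error at most $\epsilon$ times the $\ell_2$ norm of the remaining ones. For constant $\epsilon$ it has $O(k)$ counters, an update changes $O(\log\log k)$ of them, and decoding takes $\mathrm{poly}(k)$ time. When $k\ge C\epsilon^{-5}$ for an absolute constant $C$, we reduce the size to $O(k/\epsilon^2)$. We also prove that every linear sketch for real inputs needs $\Omega(k/\epsilon^2)$ counters when $n\ge k/\epsilon^2$.

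## 1 Introduction

A stream of insertions and deletions over the domain $\{1,\dots,n\}$ defines a frequency vector $f$. A linear sketch keeps a few counters, each a linear function of $f$. Such sketches support deletions and can be merged, which is why Count-min [5] and Fast-AGMS (Count-sketch) [2] are widely used in network monitoring and query optimization.

Deng and Rafiei [6] observed that the best way to read a Count-min sketch depends on the skew. They suggested inferring the Zipf parameter from the self-join size and choosing the estimator accordingly. This works when the data follows a one-parameter model. Without a model, what one wants to know is the *rank-frequency curve* $f^*_1\ge f^*_2\ge\cdots$, which lists the values $|f_i|$ in decreasing order.

Let $f_{-k}$ be $f$ with its $k$ largest entries in magnitude set to zero. The *top-$k$ frequency query* asks for numbers $\hat f_1,\dots,\hat f_k$ such that

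$$\Big(\sum_{j\le k}(\hat f_j-f^*_j)^2\Big)^{1/2}\le\epsilon\,\|f_{-k}\|_2,\qquad 0<\epsilon\le1. \tag{1}$$

The permitted error does not depend on the top $k$ frequencies, however large they are. In particular, the answer must be exact when only $k$ elements are present.

Sparse recovery answers this query for constant $\epsilon$, but it needs $\Omega(k\log(n/k))$ counters [7, 15]. Since (1) does not ask for names, one may first hash the domain to $\mathrm{poly}(k)$ values, which gives $O(k\log k)$ counters. This is the best earlier bound we know of, and the method cannot go further. Hashing to $o(k^2)$ values merges two of the top $k$ elements with probability tending to one, and sparse recovery over $k^2$ values still costs $\Omega(k\log k)$.

### 1.1 Our Contributions

First, we answer the query with $O(k\epsilon^{-2}\log(2/\epsilon))$ counters, for every frequency distribution and every domain size (Theorem 1). For constant $\epsilon$, this is stable sparse recovery *up to a permutation of the coordinates and their signs* from $O(k)$ nonadaptive measurements. On integer streams of length at most $N$, where $N\ge k^3$, the sketch then takes $O(k\log N+\log n)$ bits. The first term is necessary for any streaming algorithm.

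Second, we remove the remaining logarithm when $k\ge C\epsilon^{-5}$, and obtain $O(k/\epsilon^2)$ real counters (Theorem 2).

Third, we prove a matching lower bound for linear sketches of real vectors when $n\ge k/\epsilon^2$ (Theorem 3). The bound holds even if the decoder is told the names of the top $k$ elements. In the range of Theorem 2, not knowing the names therefore costs only a constant factor.

All guarantees hold with constant probability for each input that is fixed independently of the sketch. The results are asymptotic. Our constants are large, and we report no experiments.

### 1.2 Paper Outline

Section 2 fixes notation and recalls Fast-AGMS. Section 3 presents and analyzes the main sketch. Section 4 treats the optimal dependence on $\epsilon$. Earlier work is discussed in Section 5, and open questions in Section 6.

## 2 Preliminaries

### 2.1 Sorted Lists and Labelings

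All vectors and lists are padded with infinitely many zeros, and $y^*$ is the decreasing rearrangement of $|y|$. We use two standard facts.

- **(S1)** $\|y^*-g^*\|_p\le\|y-g\|_p$ for $p=2$ and $p=\infty$.
- **(S2)** If $y$ and $g$ differ in at most $t$ entries, then $y^*_j\ge g^*_{j+t}$ for all $j$, and $y^*_j\le g^*_{j-t}$ for $j>t$.

A *labeling* of a list of nonnegative numbers places them at distinct positive integer indices, possibly beyond $n$. This gives a vector $y$ with *errors* $e_i=\big|y_i-|f_i|\big|$. Labelings occur only in the analysis.

### 2.2 Fast-AGMS Sketches

We apply Fast-AGMS to arrays $z$ whose entries $z(v)$ are vectors in $\mathbb R^{27}$. We write $|z(v)|$ for the maximum norm of an entry.

**Sketch construction and maintenance.** A *table* has width $w$ and odd depth $R$. Each row has a pairwise independent bucket function and a pairwise independent sign function, and all these functions are independent of one another. A bucket stores the signed sum of the entries mapped to it.

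**Estimation.** The estimate $\hat z(v)$ is the coordinatewise median, over the rows, of the bucket of $v$ multiplied by the sign of $v$.

**Lemma 1** (the analysis of [2]). *Fix $z$, a set $U$ of indices and $t>0$, and put*
$$p=\frac{|U|}{w}+\frac{1}{wt^2}\sum_{u\notin U}|z(u)|^2 .$$
*For every $v$, $\Pr[\,|\hat z(v)-z(v)|>t\,]\le27(4p)^{R/2}$.*

*Proof.* Fix a row and a coordinate. Another index of $U$ shares the bucket of $v$ with probability at most $|U|/w$. Chebyshev's inequality bounds the contribution of the indices outside $U$. So the row errs by more than $t$ with probability at most $p$. The median errs only if at least $R/2$ rows do, which has probability at most $2^Rp^{R/2}$. Now sum over the 27 coordinates. □

## 3 Top-k Frequency Estimates Without Names

### 3.1 Basic Idea

Give each element a random name, and group the elements by prefixes of their names. Short prefixes give only $O(k)$ groups, whose totals can be estimated with $O(k)$ counters. Most frequent elements are already alone in their groups, but a small fraction are not. Separating all of them requires prefixes of about $2\log k$ bits.

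We lengthen the prefixes in stages, and obtain most of the new bits without new counters. Each name is also a point of a Cantor set, and each group records its total and its first moment. If one element dominates a group, the ratio of the two reveals further digits of its name. The decoder can thus *predict* the next, finer grouping. A small table repairs the few large prediction errors.

The digits of an element that is not far above the noise will be misread, and we cannot afford to repair all such mistakes. We do not need to. A misread element is placed under a wrong name, but *its estimated frequency is unchanged*. The error measured with names grows rapidly from stage to stage. It affects the sorted list only at the few repaired or crowded groups, whose number falls faster still.

### 3.2 Our Estimation Algorithm

**Parameters.** Let $K,b,\lambda$ be powers of two with $2\le\lambda\le b$ and $b\ge b_*$, where $b_*$ is a sufficiently large absolute constant. Put
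$$b_0=b,\qquad b_{\ell+1}=b_\ell^2,\qquad d_\ell=\log_2b_\ell,\qquad c_\ell=Kb_\ell^{-25}.$$
Let $L$ be the least $\ell\ge0$ with $3c_\ell<1$. Then $L=O(\log\log 4K)$.

**Names and tags.** The *name* of element $i$ consists of a root in $\{1,\dots,K\}$ and 26 binary strings of length $d_L$. Names are uniform and pairwise independent. Element $i$ also has a sign $s_i\in\{-1,1\}$. The signs are uniform, 4-wise independent, and independent of the names.

A string $u$ encodes the number $P(u)=\sum_d u_d4^{-d}\in[0,1/3)$. The *tag* $a_i\in\mathbb R^{27}$ consists of a 1 followed by the numbers encoded by the 26 strings of $i$. Thus $|a_i|=1$.

A *node of level $\ell$* is a root together with 26 strings of length $d_\ell$. There are $W_\ell=Kb_\ell^{26}$ such nodes. The *children* of a node are the nodes of the next level that extend it. Truncating the name of $i$ gives the node $v_\ell(i)$, which we say *contains* $i$. Define
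$$Y_\ell(v)=\sum_{i:\,v_\ell(i)=v}s_if_ia_i .$$
We call the first coordinate of a vector in $\mathbb R^{27}$ its *mass*.

**Sketch construction and maintenance.** We keep independent tables for $Y_0,\dots,Y_L$.

- The table of $Y_0$ has width $2^{18}\lambda K$. Its depth is the least odd integer that is at least $104\log_\lambda b$.
- For $0\le\ell<L$, the table of $Y_{\ell+1}$ has width $K/b_\ell$ and depth 413.

This is a linear sketch of $f$. The first table has $O(\lambda K\log_\lambda b)$ counters, and the others have $O(K)$ in total.

**Decoding.** The decoder computes arrays $Z_0,\dots,Z_L$. To get $Z_0$, it estimates every entry of $Y_0$, keeps the $4K$ estimates of largest norm, and sets the rest to zero. Then, for $\ell=0,\dots,L-1$, it performs three steps.

1. *Read.* For a node $v$ of level $\ell$, write $Z_\ell(v)=(m,p_1,\dots,p_{26})$. If $m\ne0$, round each $b_\ell^4p_j/m$ to the nearest integer. If these integers, written in base 4 with $d_{\ell+1}$ digits, are the strings of a child of $v$, call that child $\mathrm{move}(v)$. In all other cases, $\mathrm{move}(v)$ is the first child of $v$.
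2. *Predict.* Set $Z'_{\ell+1}(\mathrm{move}(v))=Z_\ell(v)$ for every $v$. All other entries of $Z'_{\ell+1}$ are zero.
3. *Correct.* By linearity, compute the table of $z=Y_{\ell+1}-Z'_{\ell+1}$. At the $\lfloor9c_\ell\rfloor$ nodes with largest $|\hat z(v)|$, called the *corrected* nodes, set $Z_{\ell+1}=Z'_{\ell+1}+\hat z$. Elsewhere set $Z_{\ell+1}=Z'_{\ell+1}$.

The output is the list of absolute masses of the nonzero entries of $Z_L$. Each $Z_\ell$ has at most $4K+9\sum_jc_j\le5K$ nonzero entries. The decoder does not need to know the noise level.

### 3.3 Analyses of Our Algorithm

Fix $f$ and any $\sigma>0$ with $\|f_{-K}\|_2^2\le K\sigma^2$. The *head* consists of the $2K$ elements of largest absolute frequency, and the *tail* of all the others. Every tail element has $|f_i|\le\sigma$, and the squared tail frequencies sum to at most $K\sigma^2$. Write $Y_\ell=H_\ell+T_\ell$ for the contributions of the head and the tail.

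A node is *crowded* if it contains at least two head elements. It is *noisy* if $|T_\ell(v)|>2\sigma$.

**Lemma 2.** *With probability at least $0.998$, the following hold at every level $\ell$:*

1. *at most $c_\ell$ head elements lie in crowded nodes;*
2. *at most $c_\ell$ nodes are noisy;*
3. *$\sum_v|T_\ell(v)|^2\le54000\cdot2^\ell K\sigma^2$.*

*Proof.* The first count has expectation at most $4K^2/W_\ell=4c_\ell/b_\ell$.

For the second count, condition on the names and fix a node $v$ and a coordinate. That coordinate of $T_\ell(v)$ is a sum $\xi=\sum s_ix_i$ over the tail elements in $v$, where $|x_i|\le|f_i|\le\sigma$. Put $A=\sum x_i^2$ and $B=\sum_{i\ne i'}x_i^2x_{i'}^2$. We claim that
$$\Pr[|\xi|>2\sigma]\le B/(2\sigma^4).$$
If $A\ge2\sigma^2$, then $B\ge A^2-\sigma^2A\ge2\sigma^4$ and the claim is trivial. Otherwise it follows from Chebyshev's inequality, because $\xi^2$ has mean $A$ and variance $2B$.

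Over the random names, the sum of $B$ over all nodes has expectation at most $(K\sigma^2)^2/W_\ell$. So the expected number of noisy nodes is at most $27c_\ell/(2b_\ell)$. By Markov's inequality, one of the first two statements fails at some level with probability $O(\sum_\ell1/b_\ell)\le0.001$.

The sum in the third statement has expectation at most $27K\sigma^2$. It exceeds its bound at some level with probability at most $\sum_\ell2^{-\ell}/2000\le0.001$. □

Define two thresholds,
$$\theta_\ell=6\sigma(b_\ell/b)^6,\qquad\tau_\ell=16b_\ell^4\theta_\ell .$$
Thus $\theta_0=6\sigma$ and $\theta_{\ell+1}=b_\ell^6\theta_\ell$. A node of level $\ell$ is *good* if it is not crowded and $|Z_\ell(v)-H_\ell(v)|\le\theta_\ell$. Otherwise it is *bad*.

**Lemma 3.** *Let $\ell<L$. If a good node $v$ of level $\ell$ contains a head element $i$ with $|f_i|>\tau_\ell$, then $\mathrm{move}(v)=v_{\ell+1}(i)$.*

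*Proof.* Here $H_\ell(v)=s_if_ia_i$. Let $P_j$ be the number encoded by the $j$-th string of $i$. Then
$$\Big|\frac{p_j}{m}-P_j\Big|\le\frac{(4/3)\theta_\ell}{|f_i|-\theta_\ell}<\frac1{6b_\ell^4}.$$
We have $b_\ell^4=4^{d_{\ell+1}}$. So $b_\ell^4P_j$ is the integer formed by the first $d_{\ell+1}$ digits of the string, plus a number in $[0,1/3)$. Rounding $b_\ell^4p_j/m$ returns that integer. □

The next lemma bounds the error measured with names. Let $G_{\ell+1}$ be the set of children $v'$ of bad nodes $v$ of level $\ell$ such that $v'=\mathrm{move}(v)$ or $v'$ contains a head element.

**Lemma 4.** *With probability at least $0.997$, the conclusions of Lemma 2 hold, every level $\ell$ has at most $3c_\ell$ bad nodes, and $|G_{\ell+1}|\le7c_\ell$ for every $\ell<L$. In particular, level $L$ has no bad node.*

*Proof.* Fix names and signs that satisfy Lemma 2. We use induction on the level.

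*Level 0.* Say that a node *fails* if $|\hat Y_0(v)-Y_0(v)|>\sigma$. Apply Lemma 1 with $t=\sigma$, taking for $U$ the nodes that contain head elements. Then $4p\le4\cdot54002/(2^{18}\lambda)\le1/\lambda$. The expected number of failures is at most $27W_0b^{-52}=27c_0/b$. So at most $c_0$ nodes fail, except with probability $27/b$.

A node with $|\hat Y_0(v)|>3\sigma$ contains a head element, is noisy, or fails. There are at most $2K+2c_0\le4K$ such nodes, so all of them are kept.

Let $v$ be neither noisy nor failing, so that $|\hat Y_0(v)-H_0(v)|\le3\sigma$. If $v$ is not kept, then $|\hat Y_0(v)|\le3\sigma$. Whether or not it is kept, $|Z_0(v)-H_0(v)|\le6\sigma$. Hence every bad node is crowded, noisy or failing, and there are at most $3c_0$ of them.

*Prediction.* Suppose level $\ell<L$ has at most $3c_\ell$ bad nodes. They contain at most $4c_\ell$ head elements, so $|G_{\ell+1}|\le7c_\ell$. We claim that
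$$|Z'_{\ell+1}(v')-H_{\ell+1}(v')|\le2\tau_\ell\qquad\text{for }v'\notin G_{\ell+1}. \tag{2}$$
Let $v$ be the parent of $v'$. There are four cases.

- If $v$ is bad, both terms are zero.
- If $v$ is good and has no head element, the difference is at most $\theta_\ell$.
- If $v$ is good and its head element has $|f_i|>\tau_\ell$, the difference is at most $\theta_\ell$ by Lemma 3.
- If $v$ is good and its head element has $|f_i|\le\tau_\ell$, the difference is at most $\tau_\ell+\theta_\ell$.

This proves (2).

*Correction.* The array $H_{\ell+1}-Z'_{\ell+1}$ has at most $7K$ nonzero entries, and $2^{\ell+1}\sigma^2\le\tau_\ell^2$. By (2) and Lemma 2, the residual $z=Y_{\ell+1}-Z'_{\ell+1}$ therefore satisfies
$$\sum_{v'\notin G_{\ell+1}}|z(v')|^2=O(K\tau_\ell^2).$$

Condition on the tables of levels $0,\dots,\ell$. This fixes $z$ and $G_{\ell+1}$, while the hash functions of the next table remain independent of them. Say that $v'$ *fails* if $|\hat z(v')-z(v')|>b_\ell\tau_\ell$. Lemma 1 with $U=G_{\ell+1}$ and $t=b_\ell\tau_\ell$ has $p=O(1/b_\ell)$. Since $b_*$ is large, $4p\le b_\ell^{-1/2}$. The expected number of failures is at most
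$$27\cdot Kb_\ell^{52}\cdot b_\ell^{-103}=27c_{\ell+1}/b_\ell .$$
So at most $c_{\ell+1}$ nodes fail, except with probability $27/b_\ell$.

A node outside $G_{\ell+1}$ that is neither noisy nor failing has $|\hat z|\le2\tau_\ell+2\sigma+b_\ell\tau_\ell\le2b_\ell\tau_\ell$. At most $9c_\ell$ nodes exceed this bound, so all nodes that exceed it are corrected.

Now let $v'$ be any node that is neither noisy nor failing. If it is corrected, then $|Z_{\ell+1}(v')-H_{\ell+1}(v')|\le b_\ell\tau_\ell+2\sigma$. If it is not, then $|z(v')|\le3b_\ell\tau_\ell$, and the same difference is at most $3b_\ell\tau_\ell+2\sigma$. Both bounds are at most $64b_\ell^5\theta_\ell\le\theta_{\ell+1}$. Again every bad node is crowded, noisy or failing, so there are at most $3c_{\ell+1}$ of them.

The excluded events have total probability at most $27/b+\sum_\ell27/b_\ell\le0.001$. □

The threshold $\theta_L$ can exceed $\sigma$ by a power of $K$, so Lemma 4 alone is far too weak for (1). The next lemma shows that almost all of this error disappears after relabeling.

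**Lemma 5.** *With probability at least $0.99$, the output has a labeling and there is a set $E$ of indices such that:*

- **(a)** *$e_i\le6\sigma$ for every $i\notin E$;*
- **(b)** *$|E|\le K/b$ and $\sum_{i\in E}e_i^2\le K\sigma^2/b$;*
- **(c)** *$\sum_{i:\,|f_i|>6\sigma}e_i^2=O(K\sigma^2/\lambda)$.*

*Proof.* Assume the event of Lemma 4.

*Aliases.* A head element $i$ is *released* at level $\ell$ if $v_\ell(i)$ is not crowded and $|f_i|\le\tau_\ell$. Once released, it stays released. Define its *alias* by $\alpha_0(i)=v_0(i)$ and
$$\alpha_{\ell+1}(i)=\begin{cases}\mathrm{move}(\alpha_\ell(i))&\text{if $i$ is released at level }\ell,\\ v_{\ell+1}(i)&\text{otherwise.}\end{cases}$$
In both cases $\alpha_{\ell+1}(i)$ is a child of $\alpha_\ell(i)$.

Suppose $i$ is first released at level $j$. From then on, its true node and its alias stay in the subtree of $v_j(i)$. This subtree contains no other head element. It also contains no other alias. Indeed, the alias of another element $i'$ at level $j$ is either $v_j(i')$, or a descendant of an earlier node in which $i'$ was the only head element. Neither can be $v_j(i)$.

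Two consequences follow. First, the aliases at level $L$ are distinct, because that level has no crowded node. Second, for a node $v$ of level $\ell\ge1$, compare the head elements contained in $v$ with those whose alias is $v$. These sets differ by at most one element, and that element has $|f_i|\le\tau_{\ell-1}\le\theta_\ell$.

Define the *alias error*
$$\eta_\ell(v)=\Big|\text{mass of }Z_\ell(v)-\sum_{i:\,\alpha_\ell(i)=v}s_if_i\Big| .$$
For good nodes we have shown that
$$\eta_0(v)\le\theta_0,\qquad\eta_\ell(v)\le2\theta_\ell\quad(\ell\ge1). \tag{3}$$

*Alias errors are inherited.* Call a node *occupied* if its entry in $Z_\ell$ is nonzero or it is an alias. Call a node of level $\ell+1$ *disturbed* if it is corrected or lies in $G_{\ell+1}$. That level has at most $16c_\ell$ disturbed nodes.

Let $v'$ be occupied and undisturbed, with parent $v$ at level $\ell$. Since $v'$ is occupied and not corrected, it equals $\mathrm{move}(v)$ or contains a head element. Since $v'\notin G_{\ell+1}$, the parent $v$ is good.

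Every element with alias $v$ has next alias $\mathrm{move}(v)$. For a released element this is the definition. An unreleased one lies in the uncrowded node $v$, so it has $|f_i|>\tau_\ell$ and Lemma 3 applies. It follows that $v'=\mathrm{move}(v)$, that $Z_{\ell+1}(v')=Z_\ell(v)$, and that $v$ and $v'$ are aliases of the same elements. Thus $v$ is good and occupied, and $\eta_{\ell+1}(v')=\eta_\ell(v)$.

Start from an occupied node of level $L$, and pass to parents until a disturbed node or level 0 is reached. Call the node reached its *origin*. The origin has the same alias error as the starting node. It is good, by the previous paragraph or because all nodes of level $L$ are good. Distinct nodes have distinct origins, since applying $\mathrm{move}$ repeatedly to an origin leads back to the starting node.

*The labeling.* Give each head element $i$ the absolute mass of $Z_L(\alpha_L(i))$. Place the remaining output values at unused indices of frequency zero, and give the tail elements the value zero. A tail element has error at most $\sigma$. Every other nonzero error is at most the alias error of its own occupied node of level $L$.

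Let $E$ be the set of indices whose node has a disturbed origin. Then (a) follows from (3). Also $|E|\le16\sum_\ell c_\ell\le K/b$. Since $\theta_{\ell+1}=6\sigma b_\ell^{12}/b^6$,
$$\sum_{i\in E}e_i^2\le\sum_{\ell<L}16c_\ell(2\theta_{\ell+1})^2=\frac{2304K\sigma^2}{b^{12}}\sum_{\ell<L}\frac1{b_\ell}\le\frac{K\sigma^2}{b}.$$
This proves (b).

*The large elements.* By (b) and $\lambda\le b$, it suffices to prove (c) for indices outside $E$. Let $i\notin E$ have $|f_i|>6\sigma$. It is a head element, and its origin is the good node $v=v_0(i)$. This node was kept in $Z_0$, since otherwise its error would be $|f_i|>\theta_0$. Hence
$$e_i\le X_i+|T_0(v)|,\qquad\text{where }X_i=\min\{6\sigma,\ |\hat Y_0(v)-Y_0(v)|\}.$$

We bound both terms for every head element, without conditioning on Lemma 4. Given names and signs that satisfy Lemma 2, Lemma 1 gives
$$\Pr[X_i>t]\le27\min\{1,\ 36\sigma^2/(\lambda t^2)\}^2\qquad(0<t\le6\sigma).$$
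Integrating against $2t\,dt$ shows that the conditional expectation of $X_i^2$ is $O(\sigma^2/\lambda)$. Over the names and signs, $\mathbb E|T_0(v_0(i))|^2\le27K\sigma^2/W_0\le\sigma^2/\lambda$. Summing over the $2K$ head elements and applying Markov's inequality proves (c), with additional failure probability at most $0.002$. □

If $f_{-K}=0$, then Lemma 5 applies for every $\sigma>0$. By (S1), it gives $\|y^*-f^*\|_\infty\le(6+\sqrt K)\sigma$ with probability at least $0.99$. Letting $\sigma\to0$ shows that $y^*=f^*$ with probability at least $0.99$.

**Theorem 1.** *Let $k\ge1$ and $0<\epsilon\le1$, and let $K$ be the least power of two that is at least $49k/\epsilon^2$. There is a randomized linear sketch with $O(k\epsilon^{-2}\log(2/\epsilon))$ counters with the following property. For every fixed $f\in\mathbb R^n$, with probability at least $0.99$, its output $y$ satisfies*
$$\Big(\sum_{j\in J}(y^*_j-f^*_j)^2\Big)^{1/2}\le\epsilon\|f_{-K}\|_2$$
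*simultaneously for all sets $J$ of $k$ ranks. In particular, $y^*_1,\dots,y^*_k$ satisfy (1).*

*Proof.* Take $\lambda=2$, and let $b$ be the least power of two that is at least $\max\{b_*,K/k\}$. The case $f_{-K}=0$ was treated above. Otherwise apply Lemma 5 with $\sigma=\|f_{-K}\|_2/\sqrt K$.

Let $g$ equal $|f|$ on $E$ and the labeled output elsewhere. By (S1), $\|g^*-f^*\|_\infty\le6\sigma$ and $\|y^*-g^*\|_2\le\sigma\sqrt k$. The error on $J$ is therefore at most $7\sigma\sqrt k\le\epsilon\|f_{-K}\|_2$. □

Running the sketch with $\sqrt\epsilon$ in place of $\epsilon$ uses $O(k\epsilon^{-1}\log(2/\epsilon))$ counters. It gives the two usual sparse recovery guarantees for the sorted vector. With $\hat f=(y^*_1,\dots,y^*_k,0,\dots)$,
$$\|f^*-\hat f\|_2\le(1+\epsilon)\|f_{-k}\|_2,\qquad\|f^*-\hat f\|_1\le(1+\epsilon)\|f_{-k}\|_1 .$$
The first is immediate. The second follows from the Cauchy–Schwarz inequality and the bound $\|f_{-K}\|_2^2\le2\|f_{-k}\|_1^2/K$, which holds for $K\ge2k$.

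### 3.4 Summary of Comparisons

**Number of counters.** The table compares bounds for (1), including those proved in Section 4.

| Method | Counters |
|---|---|
| Fast-AGMS estimates of all elements [2] | $O(k\epsilon^{-2}\log n)$ |
| The same, after hashing the domain | $O(k\epsilon^{-2}\log(2k/\epsilon))$ |
| Theorem 1 | $O(k\epsilon^{-2}\log(2/\epsilon))$ |
| Theorem 2, for $k\ge C\epsilon^{-5}$ | $O(k\epsilon^{-2})$ |
| Lower bound, for $n\ge k/\epsilon^2$ | $\Omega(k\epsilon^{-2})$ |

**Time costs.** In Theorem 1, an update changes $O(\log(2/\epsilon)+\log\log 4k)$ counters. The decoder visits every node of every level and never enumerates the domain. Since $b_L\le\max\{b,(3K)^{2/25}\}$, it uses $\mathrm{poly}(k/\epsilon)$ arithmetic operations.

**Space in bits.** Let $\epsilon$ be constant, and let the stream have at most $N$ unit updates, where $N\ge k^3$. The tag coordinates are multiples of $b_L^{-2}$, so each counter takes $O(\log N)$ bits. The hash functions take $O(k+\log n)$ bits. The sketch therefore occupies $O(k\log N+\log n)$ bits.

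Conversely, let $n\ge k$. There are at least $\binom{\lfloor N/k\rfloor}{k}=N^{\Omega(k)}$ curves with $k$ nonzero integer values and total at most $N$. For each of them, (1) demands an exact answer. If an algorithm succeeds with probability $2/3$, some fixing of its random bits is correct on two thirds of these curves. So every streaming algorithm needs $\Omega(k\log N)$ bits, even without deletions.

## 4 Optimal Dependence on the Accuracy

The factor $\log(2/\epsilon)$ in Theorem 1 is spent on elements close to the noise level. By Lemma 5(c), the larger elements do not need it. When $k$ is large, the lower part of the curve can instead be read from a random subset of the elements.

### 4.1 Our Estimation Algorithm

Assume $\epsilon\le1/5$ and $k\ge\epsilon^{-5}$. We keep three independent sketches. Below, the parameters $K,K',b,b'$ are rounded up to powers of two.

1. *A threshold.* Keep the single counter $X=\sum_i\delta_ig_if_i$. The $g_i$ are standard normal, the $\delta_i$ are Bernoulli with mean $1/(100k)$, and all are independent. Put $\gamma=100|X|$.
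2. *The upper part.* Run the sketch of Section 3 on $f$ with $K=10^5k$ and $\lambda=b=\max\{b_*,\epsilon^{-2}\}$. Call its output $y$.
3. *The lower part.* Retain each domain element independently with probability $\epsilon$, obtaining a vector $f'$. Run the sketch of Section 3 on $f'$ with parameters $K'=k/\epsilon$, $b'=\max\{b_*,2\epsilon^{-4}\}$ and $\lambda'=2$. Call its output $z$.

Let $\psi(t)=\min\{t,12\gamma\}$ and $\phi(t)=t-\psi(t)$. The estimate at rank $j\le k$ is
$$\hat f_j=\phi(y^*_j)+\psi\big(z^*_{\lceil\epsilon j\rceil}\big).$$
The number of counters is $O(k\epsilon^{-2}+k\epsilon^{-1}\log(2/\epsilon))=O(k/\epsilon^2)$.

### 4.2 Analyses of Our Algorithm

Write $\Delta=\|f_{-k}\|_2$. The first lemma is a tail estimator of the kind used by Nakos and Song [13].

**Lemma 6.** *With probability at least $0.96$, $\ \|f_{-K}\|_2/\sqrt K\le\gamma\le100\Delta/\sqrt k$.*

*Proof.* With probability at least $0.99$, none of the top $k$ elements has $\delta_i=1$. The contribution of the other elements to $X$ has second moment $\Delta^2/(100k)$. So the upper bound fails with probability at most $0.02$.

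For the lower bound, let $u=\|f_{-K}\|_2^2/K$ and assume $u>0$. We have $\sum_i\min\{f_i^2/u,1\}\ge K$. Indeed, if $(f^*_K)^2\ge u$, the top $K$ terms sum to $K$, and otherwise the remaining terms do.

Hence $\sum_i\delta_i\min\{f_i^2/u,1\}$ has mean at least 1000 and variance at most its mean. With probability at least $0.99$ it is at least 1. In that case $X$ is conditionally normal with variance at least $u$, and $|X|\ge\sqrt u/100$ with probability at least $0.99$. □

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for $0<\epsilon\le1$ and $k\ge C\epsilon^{-5}$. A randomized linear sketch with $O(k/\epsilon^2)$ real counters satisfies (1) with probability at least $0.9$ for every fixed $f\in\mathbb R^n$.*

*Proof.* We show that the algorithm of Section 4.1 has error $O(\epsilon\Delta)$. Dividing $\epsilon$ by a constant then gives the theorem. Condition on a value of $\gamma$ that satisfies Lemma 6.

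*The upper part.* If $\gamma=0$, then $f_{-K}=0$ and $\psi=0$, and the output is exact with probability at least $0.99$. So assume $\gamma>0$, which implies $\Delta>0$.

Apply Lemma 5 with $\sigma=\gamma$. If $i\notin E$ and $|f_i|\le6\gamma$, then $\phi(y_i)=\phi(|f_i|)=0$ by (a). The function $\phi$ is nondecreasing and 1-Lipschitz. So (b), (c) and (S1) give
$$\sum_j\big(\phi(y^*_j)-\phi(f^*_j)\big)^2=O(K\gamma^2/b)=O(\epsilon^2\Delta^2). \tag{4}$$

*The lower part.* Put $\sigma'=10\epsilon\Delta/\sqrt k$. By Markov's inequality, with probability at least $0.99$,
$$\|f'_{-K'}\|_2^2\le100\epsilon\Delta^2\le K'\sigma'^2 .$$
Lemma 5 then applies to $f'$, with an exceptional set of size $t\le K'/b'\le\epsilon^3k$. By (S1) and (S2), for every rank $q>t$,
$$f'^*_{q+t}-6\sigma'\le z^*_q\le f'^*_{q-t}+6\sigma' .$$

Let $S_j$ count the retained elements among the top $j$ elements of $f$. By Kolmogorov's inequality and $k\ge\epsilon^{-5}$, with probability at least $0.99$,
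$$\max_{j\le2k}|S_j-\epsilon j|\le10\sqrt{2\epsilon k}\le15\epsilon^3k .$$

Let $D=\lceil18\epsilon^2k\rceil$, which is at most $k$. For $D<j\le k$, put $q=\lceil\epsilon j\rceil$. Since $\epsilon^3k\ge1$, we have $S_{j+D}\ge q+t$ and $S_{j-D}<q-t$. Therefore
$$f^*_{j+D}-6\sigma'\le z^*_q\le f^*_{j-D}+6\sigma' .$$
It follows that $|\psi(z^*_q)-\psi(f^*_j)|\le6\sigma'+h_j$, where $h_j=\psi(f^*_{j-D})-\psi(f^*_{j+D})$.

Each $h_j$ lies in $[0,12\gamma]$, and their sum telescopes to at most $24D\gamma$. Each of the ranks $j\le D$ contributes an error of at most $12\gamma$. Hence
$$\sum_{j\le k}\big(\psi(z^*_{\lceil\epsilon j\rceil})-\psi(f^*_j)\big)^2=O(k\sigma'^2+D\gamma^2)=O(\epsilon^2\Delta^2). \tag{5}$$

Since $\phi(t)+\psi(t)=t$, the error bound follows from (4) and (5). The failure probabilities sum to at most $0.08$. □

### 4.3 A Matching Lower Bound

The following argument uses the usual Gaussian noise method of sparse recovery lower bounds, as in [15].

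**Theorem 3.** *Let $0<\epsilon\le1$ and $n\ge k/\epsilon^2$. Suppose a random $m\times n$ matrix $A$ and a measurable decoder satisfy (1) with probability at least $2/3$ for every $f\in\mathbb R^n$. Then $m=\Omega(k/\epsilon^2)$. This holds even if the decoder is given the indices of the $k$ largest entries, in order.*

*Proof.* For an integer $n'$ with $k\le n'\le n$, let $f=\mu+g$ be supported on the first $n'$ coordinates. Here $g$ is standard normal in $\mathbb R^{n'}$, and $\mu$ has the values $M,2M,\dots,kM$ on a uniformly random ordered $k$-subset $S$. Choose $M$ so large that $\|g\|_\infty<M/2$ with probability at least $0.99$. On this event the top $k$ entries are those on $S$, and they are positive and in the known order.

Reveal $\mu$ to the decoder. With probability at least $0.65$, its answer yields an estimate of $g_S$ from $(A,\mu,Ag)$ with error at most $\epsilon\|f_{-k}\|_2$.

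First take $n'=k$, so that the estimate must be exact. If $m<k$, the conditional law of $g$ has no atoms, and this is impossible. Hence $m\ge k$.

Next let $n'=\lfloor k/(10^6\epsilon^2)\rfloor$. If $n'<k$, the bound $m\ge k$ already suffices. Otherwise, suppose $m\le n'/20$. Let $\Pi$ be the orthogonal projection onto the row space of the first $n'$ columns of $A$. Given $(A,\mu,Ag)$, the vector $g_S$ is normal with covariance $I-\Pi_{SS}$.

The expected trace of $\Pi_{SS}$ is at most $km/n'\le k/20$. With probability at least $0.8$ the trace is at most $k/4$. In that case, at least $d=\lceil k/2\rceil$ eigenvalues of the covariance are at least $1/2$.

With probability at least $0.99$, $\epsilon^2\|f_{-k}\|_2^2\le100\epsilon^2n'\le k/10^4$. Among balls of a given radius, a normal law gives the most mass to the one centered at its mean. So, under the eigenvalue condition, any estimate has squared error at most $k/10^4$ with probability at most
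$$\Pr[\chi^2_d\le4\cdot10^{-4}d]\le(4e\cdot10^{-4})^{d/2}<0.04 .$$
The success probability is at most $0.2+0.01+0.04<0.65$, a contradiction. □

## 5 Related Work

**Sparse recovery.** For constant accuracy, Gilbert, Li, Porat and Strauss [8] and Nakos and Song [13] recover names and values with $O(k\log(n/k))$ measurements. This is optimal [7, 15]. Our correction step follows the pattern of [8], in which successively smaller sketches repair successively sparser residuals.

**Recovery with O(k) measurements.** The closest result is Price's set query sketch [14]. It estimates $k$ entries from $O(k)$ measurements when their indices are supplied to the decoder. Invertible Bloom lookup tables [9] use $O(k)$ cells for exactly sparse data. Bakshi, Jaggi, Cai and Chen [1] use $O(k)$ measurements for sparse signals with random noise. We allow an arbitrary tail and unknown indices, and give up the names instead.

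**Reading names from counters.** Locating a dominant element by a ratio of two counters is a known device. Indyk, Price and Woodruff [10] use it adaptively, learning a number of bits that grows with the signal-to-noise ratio. Encoding digits in a real number so that they degrade gradually with noise is familiar from analog coding; see, for example, [3]. What we add is the nonadaptive hierarchy of predictions and the relabeling argument of Lemma 5, which lets most misread names go unrepaired.

**Estimating skew.** Deng and Rafiei [6] and Korn, Muthukrishnan and Wu [11] describe skew through the parameters of a model. Chen, Indyk and Woodruff [4] estimate how many elements have each frequency, with additive error in these counts. Lin, Nguyen and Woodruff [12] estimate single trimmed statistics, such as moments of the top $k$ frequencies. These guarantees are of a different kind from (1), which controls all $k$ values with an error independent of their size.

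## 6 Conclusions and Future Work

For constant accuracy, the $k$ largest absolute frequencies of any stream can be estimated from $O(k)$ linear counters, with error governed by the tail alone. The logarithmic factor in sparse recovery is needed only to say which elements have those frequencies. For $k\ge C\epsilon^{-5}$ and $n\ge k/\epsilon^2$, the optimal number of real counters is $\Theta(k/\epsilon^2)$.

Two questions remain open. For smaller $k$, our upper and lower bounds differ by a factor of $\log(2/\epsilon)$. We also do not know whether a sketch with $O(k)$ counters can change only a constant number of them per update.
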